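# Hardness of Learning Distinguishable Pushdown Automata of Unknown Shape from Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Probabilistic deterministic finite automata with distinguishable states are learnable from positive examples in polynomial time. We prove that, under the Learning with Errors assumption, this fails as soon as one counter is added. It fails even for real-time automata over four letters in which any two modes are distinguished by the distribution of the very next letter. It also fails when the stack movement is determined by the letters and this *shape* is the only unknown. Two polynomial-time algorithms complement the result. One learns distinguishable pushdown automata when stack heights are given. The other learns probabilistic right-unique simple grammars of unknown shape, over unbounded alphabets and without any distinguishability condition.

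## 1 Introduction

Although probabilistic deterministic finite automata are hard to learn in general (Kearns et al. [10]), Ron, Singer and Tishby [14] and Clark and Thollard [5] show that they become learnable in polynomial time when different states have noticeably different futures. It is natural to hope for the same theorem for deterministic pushdown automata.

The additional difficulty is that the learner does not see the stack move. Yoshinaka [18], extending Yokomori's work on very simple grammars [17], treats this difficulty through the *shape* of a right-unique simple grammar (RSG), that is, the change of stack height caused by each letter. His learner enumerates shapes, in time exponential in the alphabet size, and his paper closes by considering larger classes that have a shape. Probabilistic RSGs are studied by Shibata, Yoshinaka and Chikayama [16]. Other learners for context-free classes rely on further assumptions about the distribution [15], or are told which letters push and pop [12].

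In this paper we show that the hoped-for theorem is false under the Learning with Errors (LWE) assumption (Theorem 6). A distinguishable one-counter automaton is hard to learn even if all its states, state transitions and probabilities are public, and the learner only has to find out which rules increment the counter. To our knowledge this is the first hardness result for deterministic pushdown automata that holds under distinguishability. On the other hand, distinguishability suffices when stack heights are visible (Proposition 13), and an unknown shape causes no difficulty for RSGs (Theorem 14).

The automata of [10] hide a parity in their states, which distinguishability forbids. In our setting every step leaks information about the state and about whether the counter is zero. We arrange for these leaks to cancel in every statistic that can be computed efficiently. Our way of turning an LWE sample into an oscillating function of a hidden linear form follows the work on continuous LWE [4, 9] and on noisy halfspaces [6]. The rounding in Lemma 7 is the noise shaping of sigma-delta quantization [8]. What is new is a superposition of such oscillations that a deterministic, distinguishable automaton can generate from left to right.

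## 2 Preliminaries

The empty string is denoted by $\lambda$. For a string $w$, we write $w_t$ for its $t$-th letter and $w_{r..t}$ for $w_r\cdots w_t$, which is empty if $t<r$. For real $\theta$, we put $\mathrm e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$, and $\|\theta\|$ is the distance from $\theta$ to the nearest integer. Distances between distributions are total variation distances unless stated otherwise.

**Definition 1.** A *probabilistic real-time deterministic pushdown automaton* (PDPA) $M$ has finitely many states and stack symbols, an alphabet $\Sigma$, an initial configuration, a possibly empty set of final states, and rules
$$qA\to a\,q'\alpha .$$
This rule applies in state $q$ with $A$ on top of the stack. It emits $a\in\Sigma$, moves to $q'$ and replaces $A$ by the string $\alpha$, whose first symbol is the new top. There is at most one rule for each triple $(q,A,a)$.

The left sides $qA$ of rules are called *modes*. The rules of a mode carry probabilities $p_{qA}(a)$ whose sum is $1$. The automaton halts when its state is final or its stack is empty. Every other reachable configuration must begin with a mode. We assume that the generated string has finite expected length, and denote its distribution by $D_M$. The size $|M|$ is the description size without the probabilities.

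We say that $M$ *accepts by empty stack* if it has no final states. It is a *one-counter* automaton if every reachable stack lies in $A^*Z\cup\{\lambda\}$ for two fixed symbols $A,Z$.

**Definition 2 (shape [18]).** A homomorphism $\#:\Sigma^*\to\mathbb Z$ is a *shape* of $M$ if $\#(a)=|\alpha|-1$ for every rule $qA\to a\,q'\alpha$. A *probabilistic RSG* is a one-state PDPA that starts with one stack symbol $S$, accepts by empty stack, and has rules $A\to a\alpha_a$ in which $\alpha_a$ depends only on $a$.

Every RSG has a shape. A shape with values in $\{1,0,-1\}$ is a partition into call, internal and return letters, as in visibly pushdown automata [1].

**Definition 3.** $M$ is *$\mu$-distinguishable* if for any two distinct modes $qA$ and $q'B$ there is a letter $a$ with $|p_{qA}(a)-p_{q'B}(a)|\ge\mu$.

Thus the difference shows after one letter, whatever lies deeper in the stack. Remark 11 treats the version with complete suffixes used in [5, 14].

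**Definition 4.** A *hypothesis* describes a function $H:\Sigma^*\to[0,1]$. Any format is allowed that guarantees $\sum_wH(w)\le1$ and permits evaluation of $H$ in polynomial time. Its error is
$$\mathrm{err}(D,H)=\sum_w\max\{0,D(w)-H(w)\},$$
which is the distance between $D$ and $H$ when $H$ is a distribution.

A *learner* receives independent examples from $D_M$, numbers $\epsilon,\delta$, upper bounds $g$ on $|M|$ and $\ell$ on the expected length, and $\mu$ where relevant. With probability at least $1-\delta$ it must output $H$ with $\mathrm{err}(D_M,H)\le\epsilon$.

Let $\mathbb T_Q=\{0,1/Q,\dots,(Q-1)/Q\}$, with addition modulo $1$.

**Assumption 5 (LWE with a binary secret).** For some polynomially bounded modulus $Q=Q(h)\ge2h+2$, no probabilistic polynomial-time algorithm distinguishes the following two sources of independent samples $(\mathbf a,b)$ with non-negligible advantage. In both, $\mathbf a$ is uniform in $\mathbb T_Q^h$.

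- *Real source:* a uniform $s\in\{0,1\}^h$ is chosen once, and $b=\langle\mathbf a,s\rangle+\nu \bmod 1$, where $\nu$ is an independent centered Gaussian of standard deviation $1/10$.
- *Null source:* $b$ is uniform in $[0,1)$ and independent of $\mathbf a$.

This follows from the usual LWE assumption of Regev [13]. Indeed, LWE with uniform secrets in dimension $k$ reduces to LWE with binary secrets in dimension $h=O(k\log Q)$, with the same modulus and with noise larger by a factor $O(\sqrt h)$ [3, 11]. Adding more noise only makes the problem harder.

## 3 Hardness of Learning with an Unknown Shape

**Theorem 6.** There are two families $(M_s)$ and $(M'_s)$ of PDPAs, indexed by $s\in\{0,1\}^n$, with the following properties.

1. They have size $n^{O(1)}$, are $n^{-O(1)}$-distinguishable, and generate strings of a single length $n^{O(1)}$.
2. $M_s$ is a one-counter automaton over four letters that accepts by empty stack.
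3. $M'_s$ has two stack symbols and a shape with values in $\{1,0,-1\}$.
4. Within each family, the modes, state transitions and probabilities depend only on $n$. Members differ only in which rules push a symbol.
5. Under Assumption 5, neither family can be learned in time $n^{O(1)}$, for any constants $\epsilon,\delta<1$.

In particular, under Assumption 5 no learner for $\mu$-distinguishable PDPAs runs in time polynomial in $g,\ell,1/\mu,1/\epsilon$ and $1/\delta$.

The automaton will emit random data $x$ while loading its counter with $j=1+\langle s,x\rangle$, and then count down. It reaches zero at step $k=j$, and distinguishability forces a noticeable change in its output at that step. On its own, this change would expose $s$ to linear regression. We therefore let the output at step $k$ have mean proportional to $\psi(k-j)$, for a sequence $\psi$ whose later values cancel its initial jump. Since the automaton cannot foresee the zero, $\psi$ must vanish on negative arguments.

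Throughout this section $n$ is even and sufficiently large, and
$$m=n^6,\qquad T=nm+2,\qquad W=4T^2,\qquad \beta=\frac1{10TW^2}.$$
Call $\theta\in[0,1)$ *resonant* if $\|r\theta\|\le1/(13n^2)$ for some integer $1\le r\le n$. These are the frequencies that our reduction cannot simulate, so $\psi$ has to avoid them.

**Lemma 7.** There is a rational function $\Psi(z)=\sum_{i\ge0}\psi(i)z^i$ with real coefficients, analytic on a neighborhood of the closed unit disc and computable in polynomial time, such that

1. $\psi(0),\dots,\psi(T-1)$ are distinct nonzero integers;
2. $|\Psi(\mathrm e(\theta))|\le W$ for all $\theta$;
3. $|\Psi(\mathrm e(\theta))|\le W2^{-n}$ for resonant $\theta$.

*Proof.* Put $\rho=1-n^{-2}$ and
$$F(z)=\prod_{r=1}^{n}\left(\frac{1-z^r}{1-\rho z^r}\right)^{n}=\sum_{i\ge0}f_iz^i .$$
All poles lie outside the closed unit disc, and $f_0=1$. For $|v|=1$ we have $|1-\rho v|^2=(1-\rho)^2+\rho|1-v|^2$, so
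$$\left|\frac{1-v}{1-\rho v}\right|\le\min\{\rho^{-1/2},\;n^2|1-v|\}.$$
Hence $|F|\le\rho^{-n^2/2}\le2$ on the unit circle. If $\|r\theta\|\le1/(13n^2)$, the $r$-th fraction has modulus at most $2\pi/13<1/2$ at $z=\mathrm e(\theta)$. Hence $|F(\mathrm e(\theta))|\le2\cdot2^{-n}$ for resonant $\theta$.

For $i=0,\dots,T-1$ in turn, choose $c_i\in[0,T+1)$ so that
$$c_i+\sum_{l<i}f_{i-l}c_l$$
is an integer congruent to $i+1$ modulo $T+1$. Put $\Psi(z)=F(z)\sum_{i<T}c_iz^i$. The displayed number is $\psi(i)$, which gives (1). Since $2\sum_ic_i\le2T(T+1)\le W$, we get (2) and (3). Finally, $f_i$ and $c_i$ are rationals whose denominators divide $n^{2i}$, so the computation takes polynomial time. ∎

Put $\psi(i)=0$ for $i<0$. Fourier inversion gives
$$\psi(i)=\int_0^1\Psi(\mathrm e(\theta))\,\mathrm e(-i\theta)\,d\theta,\qquad |\psi(i)|\le W\qquad(i\in\mathbb Z).\tag{1}$$

**Definition 8 (the automata).** A run consists of $J=n/\beta^2$ *blocks*. A block has $nm$ loading steps followed by $T$ unloading steps. The total length is $L=J(nm+T)$, and the state always records the number $t\in\{1,\dots,L\}$ of the current step.

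Every letter consists of a *sign* $y\in\{+1,-1\}$ and a *tag*. In $M_s$ the tag is a bit that equals $1$ with probability $t/(L+1)$, independently of everything else. It has no influence on the run. We say that a sign has *bias* $u$ if it equals $y$ with probability $(1+yu)/2$.

Each block of $M_s$ starts with stack $AZ$ and proceeds as follows.

- The loading steps form $n$ groups of $m$ steps. Their signs have bias $0$. In group $i$, the sign $+1$ pushes one more $A$ if $s_i=1$. In all other cases the stack is unchanged.
- During the unloading steps $k=0,\dots,T-1$, the state also holds two integers $(d,R)$, initially $(0,0)$. If $A$ is on top, the sign has bias $0$ and $A$ is popped. If $Z$ is on top, the sign $y$ has bias
$$\frac{\beta\psi(d)}{1+\beta R},\tag{2}$$
the stack is unchanged, and $(d,R)$ becomes $(d+1,\,R+y\psi(d))$.
- There are at most $nm+1=T-1$ symbols $A$, so $Z$ is on top at the last unloading step. This step emits its sign according to (2), forgets $(d,R)$ and pushes $A$ for the next block. In the last block it pops $Z$ instead.

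We give rules to one mode with top $A$ at each step other than the last of a block. At unloading step $k$ we also give rules to the modes with top $Z$, $0\le d\le k$ and $|R|\le dW$. These include all reachable modes, and their number is polynomial.

The automaton $M'_s$ differs as follows. Its tag is the number $t$ itself, and its initial stack is $AZ^L$. Every unloading step except the last of a block pops the top symbol, whether it is $A$ or $Z$. The last step of every block pushes $A$. The state after step $L$ is final.

The stack of $M'_s$ never becomes empty, so both automata generate the same distribution of signs. In $M'_s$ the letter $(y,t)$ determines the change of stack height. Properties (2)–(4) of Theorem 6 are now clear.

Write $D_s$ for the distribution generated by either automaton. Write $U$ for the distribution with the same tags and independent unbiased signs. For a block, let $x_i$ be the number of signs $+1$ in group $i$, let $j=1+\langle s,x\rangle$, and let $\mathbf y=(y_0,\dots,y_{T-1})$ be its unloading signs.

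**Lemma 9.** Both automata are $1/(4L)$-distinguishable. Their blocks are independent, and given the loading signs of a block, the probability of $\mathbf y$ is
$$2^{-T}\Bigl(1+\beta\sum_{k<T}y_k\,\psi(k-j)\Bigr).\tag{3}$$
Moreover, $\sum_w\sqrt{D_s(w)U(w)}\le e^{-n/16}$.

*Proof.* In every mode $|\beta R|\le1/(10W)$, so $\psi(d)/(1+\beta R)$ is within $1/9$ of $\psi(d)$. By Lemma 7(1), the bias (2) therefore differs by at least $7\beta/9$ from $0$ and from every bias with another value of $d$. For the same $d$ and $R\ne R'$, the difference is
$$\frac{\beta^2\,|\psi(d)|\,|R-R'|}{(1+\beta R)(1+\beta R')}\ge\frac{\beta^2}2 .$$
So two modes with the same $t$ give the sign $+1$ probabilities that differ by at least $\beta^2/4$. They differ on some letter by at least $\beta^2/8\ge1/(4L)$. Two modes with different $t$ give some tag probabilities that differ by at least $1/(L+1)$. They differ on some letter by at least $1/(2L+2)\ge1/(4L)$.

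The blocks are independent because the signs of a block depend on nothing emitted before it. Put $R_k=\sum_{l<k}y_l\psi(l-j)$. If $k<j$, then at step $k$ the top is $A$ and $\psi(k-j)=0$. If $k\ge j$, the top is $Z$ and $(d,R)=(k-j,R_k)$. In both cases the conditional probability of $y_k$ is
$$\frac12\cdot\frac{1+\beta R_{k+1}}{1+\beta R_k}.$$
The product telescopes to (3).

Under $U$, given $x$, the variable $R_T$ has mean $0$. Its second moment is at least $\psi(0)^2\ge1$, because $j\le T-1$. Since $\sqrt{1+u}\le1+u/2-u^2/16$ for $|u|\le1/2$,
$$\sum_w\sqrt{D_s(w)U(w)}=\Bigl(\mathbb E_U\sqrt{1+\beta R_T}\Bigr)^{J}\le(1-\beta^2/16)^J\le e^{-n/16}.\qquad∎$$

The denominator in (2) is what makes (3) *linear* in $\psi$. Without it the joint distribution would contain products $\psi(k-j)\psi(k'-j)$, which need not avoid the resonant frequencies. By linearity, a block can be generated from any bounded unbiased estimates of the numbers $\psi(k-j)$. We now obtain such estimates, up to a negligible error, from one LWE sample.

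We use the Fejér kernel
$$K(\phi)=\sum_{|r|\le n}\Bigl(1-\frac{|r|}{n+1}\Bigr)\mathrm e(r\phi)\ \ge 0 .$$
For $Q\ge n+2$, orthogonality of characters gives, for every real $\phi$,
$$\frac1Q\sum_{a\in\mathbb T_Q}K(a-\phi)=1,\qquad \frac1Q\sum_{a\in\mathbb T_Q}K(a-\phi)\,\mathrm e(a)=\frac n{n+1}\,\mathrm e(\phi).\tag{4}$$
Put
$$B(x)=2^{-m}\binom mx,\qquad \kappa=\Bigl(\frac n{n+1}\Bigr)^{n/2}e^{-\pi^2/50}>\frac13 .$$
The last factor in $\kappa$ is $\mathbb E\,\mathrm e(\nu)$ for the noise $\nu$ of Assumption 5.

> **Algorithm; Simulating a Block**
>
> **Input** a sample $(\mathbf a,b)\in\mathbb T_Q^n\times[0,1)$;
>
> draw $\theta$ uniformly from $[0,1)$;
>
> **if** $\theta$ is resonant **then** draw $x_1,\dots,x_n$ independently from $B$, and let $\zeta:=0$;
>
> **else** draw each $x_i$ independently with probability proportional to $B(x_i)K(a_i-\theta x_i)$, and let $\zeta:=\kappa^{-1}\Psi(\mathrm e(\theta))\,\mathrm e(b)$; **fi**
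>
> let $v_k:=\mathrm{Re}\bigl(\zeta\,\mathrm e((1-k)\theta)\bigr)$ for $0\le k<T$;
>
> draw $\mathbf y$ with probability $2^{-T}(1+\beta\sum_ky_kv_k)$;
>
> **for** $i=1,\dots,n$ **do** output a uniformly random string of $m$ signs of which exactly $x_i$ are $+1$; **od**
>
> output $\mathbf y$ and **halt**;
>
> **End Algorithm**

Figure 1: Turning an LWE Sample into a Block

**Lemma 10.** Let $Q\ge n+2$ be polynomially bounded. The algorithm in Figure 1 can be implemented in polynomial time so that the following hold.

1. On a real sample whose secret $s$ has exactly $n/2$ ones, the output is within distance $2^{-\Omega(n)}$ of the signs of a block of $D_s$.
2. On a null sample, the output is within distance $2^{-\Omega(n)}$ of uniform.

*Proof.* We first assume exact arithmetic. Since $\beta\sum_k|v_k|\le3\beta TW<1/2$, the formula for $\mathbf y$ defines a distribution.

Consider an *ideal experiment* in which, for non-resonant $\theta$, the order of sampling is reversed. First draw each $x_i$ from $B$. Then draw each $a_i\in\mathbb T_Q$ with probability $K(a_i-\theta x_i)/Q$, which is possible by (4). Then draw $b$ given $\mathbf a$ as the source does. All other steps are unchanged.

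By Bayes' rule, the conditional distribution of $(x,b)$ given $(\theta,\mathbf a)$ is the same in both experiments. So it suffices to compare the distributions of $\mathbf a$. For non-resonant $\theta$ and $0<|r|\le n$,
$$\Bigl|\sum_xB(x)\,\mathrm e(-r\theta x)\Bigr|=|\cos\pi r\theta|^m\le\exp(-m\|r\theta\|^2)\le e^{-n}.$$
Expanding $K$, we obtain for every $a$
$$\Bigl|\sum_xB(x)K(a-\theta x)-1\Bigr|\le2ne^{-n}.\tag{5}$$
Thus each $a_i$ in the ideal experiment is within distance $ne^{-n}$ of uniform. The two experiments are therefore within distance $n^2e^{-n}$.

We analyze the ideal experiment. In it, $x$ has distribution $B^n$ and is independent of $\theta$. In particular, the loading signs are uniform. Given these signs, the probability of $\mathbf y$ is
$$2^{-T}\Bigl(1+\beta\sum_ky_k\,\mathbb E[v_k\mid x]\Bigr).\tag{6}$$

For the null source, $\mathbb E[\mathrm e(b)\mid\theta,x]=0$. So (6) equals $2^{-T}$, which proves (2).

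For the real source and non-resonant $\theta$, the $a_i$ are independent given $(\theta,x)$, and (4) gives
$$\mathbb E[\mathrm e(b)\mid\theta,x]=\mathbb E\,\mathrm e(\nu)\prod_{i:\,s_i=1}\frac n{n+1}\,\mathrm e(\theta x_i)=\kappa\,\mathrm e((j-1)\theta).$$
Since $\theta$ is uniform given $x$,
$$\mathbb E[v_k\mid x]=\mathrm{Re}\int_{\theta\text{ non-resonant}}\Psi(\mathrm e(\theta))\,\mathrm e((j-k)\theta)\,d\theta .$$
By equation (1) and Lemma 7(3), this is within $W2^{-n}$ of $\psi(k-j)$. Hence the distributions (6) and (3) are within distance $\beta TW2^{-n}\le2^{-n}$, which proves (1).

It remains to discuss the implementation. Each $x_i$ has $m+1$ possible values, and its normalizing constant is at least $1/2$ by (5). The signs $y_k$ can be drawn successively, with biases $\beta v_k/(1+\beta\sum_{l<k}y_lv_l)$. The resonant set is a union of $O(n^2)$ intervals. Away from their endpoints, all these probabilities have polynomially bounded derivatives in $\theta$ and $b$. Computing with polynomially many bits therefore changes the output distribution by at most $2^{-n}$. ∎

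*Proof of Theorem 6.* Only (5) remains. Suppose that one of the families has a polynomial-time learner for constants $\epsilon,\delta<1$. We distinguish the two sources of Assumption 5.

Put $n=2h$. Replace each sample $(\mathbf a,b)$ by
$$\Bigl((\mathbf a+\mathbf a',\,\mathbf a'),\ b+\sum_ia'_i\Bigr)\bmod 1,$$
with a fresh uniform $\mathbf a'\in\mathbb T_Q^h$. Null samples remain null. Real samples with secret $s^\circ$ become real samples with secret $s=(s^\circ,\mathbf 1-s^\circ)$, which has exactly $n/2$ ones.

To produce one example, apply Figure 1 to $J$ fresh samples and attach the tags. Run the learner on such examples, rejecting if it gives no hypothesis within its time bound. Given its hypothesis $H$, produce one more example $w$, and accept iff
$$H(w)\ge n\,U(w).$$
By Lemma 10, up to a total error $2^{-\Omega(n)}$, the examples are independent draws from $U$ in the null case and from $D_s$ in the real case.

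In the null case, the accepted strings have total $U$-probability at most $\sum_wH(w)/n\le1/n$, whatever $H$ is.

In the real case, $\mathrm{err}(D_s,H)\le\epsilon$ with probability at least $1-\delta$. For such $H$, Lemma 9 bounds the probability of rejection:
$$\sum_{w:\,H(w)<nU(w)}D_s(w)\ \le\ \epsilon+\sum_w\min\{D_s(w),nU(w)\}\ \le\ \epsilon+\sqrt n\,e^{-n/16}.$$
The advantage is thus at least $(1-\delta)(1-\epsilon)-o(1)$, contradicting Assumption 5. ∎

**Remark 11.** In [5, 14], states are distinguished by the probability of a complete suffix. We can meet this condition too. Mark each emitted letter independently with probability $1/(nL)$, and let a marked letter lead to a final state. Any two configurations with different modes then differ by at least $1/(4nL^2)$ on some complete suffix of length one. The reduction can mark and truncate its examples itself. Marked strings have probability at most $1/n$ under both modified distributions, so the last bound of Lemma 9 becomes $e^{-n/16}+1/n$. This is $o(n^{-1/2})$, which is all that the proof needs.

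## 4 Learning Algorithms for Known Heights and for RSGs

The automata above hide both their stack heights and the states that their rules lead to. This section gives two settings in which only one kind of information is hidden. Neither result uses Assumption 5.

We append an end marker $\dashv$ to every example and treat it as a letter. We enlarge $g$ by a constant to allow for it, and now put $L=\lceil4(\ell+1)/\epsilon\rceil$. By Markov's inequality, an example is longer than $L$ with probability at most $\epsilon/4$.

The hypotheses will be *predictors*. A predictor assigns to each prefix nonnegative weights for the next letter, with sum at most $1$. The value $H(w)$ is the product of the weights along $w$. All statistical estimates below use polynomially many fresh examples. By Hoeffding's inequality and a union bound, they hold simultaneously with probability at least $1-\delta$.

**Lemma 12.** Suppose that, with probability at least $1-\epsilon'$, an example has length at most $L$ and, at each of its proper prefixes, all predicted weights are within $\xi$ of the true conditional probabilities. Then $\mathrm{err}(D_M,H)\le\epsilon'+Lg\xi$.

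*Proof.* Let the predictor generate a string, treating missing weight as failure. Couple it with $M$ optimally at each step for as long as they agree. At a prefix with accurate weights, they separate with probability at most $g\xi$. So they produce different results with probability at most $\epsilon'+Lg\xi$, and this probability bounds the error. ∎

The first result adapts the state merging of [5, 14].

**Proposition 13.** If every example comes with its sequence of stack heights, then $\mu$-distinguishable PDPAs are learnable in time polynomial in $g,\ell,1/\mu,1/\epsilon$ and $\log(1/\delta)$. In particular, this holds if a shape of the target is given.

*Proof.* Put $\eta=\epsilon/(16L^2g^3)$ and $\xi=\min\{\mu/5,\epsilon/(4Lg)\}$. We count having halted as one more mode, which emits $\dashv$. For $t=0,\dots,L-1$ we label some prefixes of length $t$, so that two of them have the same label iff they lead to the same mode. The *move* at step $r$ is the pair formed by the label of $w_{1..r-1}$ and the letter $w_r$. It identifies the rule used.

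Consider a prefix of length $t$ whose proper prefixes are labeled. The heights determine the step $r$ that wrote the present top symbol, with $r=0$ for the initial stack. They also determine the position $i$ of this symbol in the string written. The *key* of the prefix consists of $r$, $i$ and the moves at steps $r$ and $t$, where step $0$ has no move. An empty stack has a key of its own. The key determines the mode, and there are at most $2Lg^3$ keys for each $t$.

Discard the keys of empirical frequency below $\eta$. Then discarded keys have probability at most $2\eta$, and the others at least $\eta/2$. For each remaining key, estimate the next-letter probabilities within $\xi$. Give two keys the same label iff their estimates differ by less than $\mu/2$ on every letter. By distinguishability, this labeling is correct. Also record the height change of every move observed.

The predictor reconstructs labels and heights from these tables and outputs the estimates. It outputs zero weights when a table entry is missing. An example meets a discarded key with probability at most $L\cdot2Lg^3\cdot2\eta=\epsilon/4$. An unobserved move has estimate $0$, so one occurs with probability at most $Lg\xi\le\epsilon/4$. Lemma 12 with $\epsilon'=3\epsilon/4$ completes the proof. ∎

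In an RSG the heights are hidden, but the right side of each rule is determined by its letter.

**Theorem 14.** Probabilistic RSGs are learnable from positive examples alone in time polynomial in $g,\ell,1/\epsilon$ and $\log(1/\delta)$. The degree of the polynomial does not depend on the alphabet, and no distinguishability or lower bound on rule probabilities is required.

Let $\mathrm{occ}(x)$ be the vector of letter counts of $x$. As in [17, 18], we use the linear equations that the examples impose on the shape, but we do not solve them. Let $V$ be the rational span of the differences $\mathrm{occ}(w)-\mathrm{occ}(w')$ over a first sample. Call $[x]=\mathrm{occ}(x)+V$ the *class* of $x$. All examples have the same value of $\#$, so $\#$ is constant on each class.

Introduce a virtual letter $w_0={\vdash}$ with $\alpha_\vdash=SE$, where $E$ has the single rule $E\to{\dashv}$.

**Definition 15.** A *feature* is a triple $f=(r,a,c)$, where $0\le r<L$, $a$ is a letter or $\vdash$, and $c$ is a class. It *fires* on $w$ at time $t<\min\{L,|w|\}$ if $w_r=a$ and $t$ is the least time $t\ge r$ with $[w_{r+1..t}]=c$. Let $\mathcal E(t,f,f')$ be the event that $f$ and $f'$ both fire at time $t$.

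This event depends only on $w_{1..t}$ and can be tested by linear algebra. Features play the role of the specialists of [7]. The algorithm in Figure 2 uses
$$\xi=\frac{\epsilon}{16gL},\qquad\eta=\frac{\epsilon\xi}{8gL^4},\qquad\gamma=\frac{\xi\eta}{gL}.$$

> **Algorithm; Learning Probabilistic RSGs**
>
> compute $V$ from a first sample;
>
> list the features that fire on at least a fraction $\xi$ of a second sample;
>
> from a third sample compute, for all $t<L$ and all listed $f,f'$, the empirical distribution $\hat p_{t,f,f'}$ of $w_{t+1}$ given $\mathcal E(t,f,f')$, taking it to be zero if the event never occurs;
>
> output the predictor that, at a prefix of length $t<L$, gives the letter $a$ the weight
> $$\max\Bigl\{0,\ \min_f\max_{f'}\hat p_{t,f,f'}(a)-2\xi\Bigr\},$$
> where $f,f'$ range over the listed features firing at time $t$; it uses zero weights if $t\ge L$, if no listed feature fires, or if these weights sum to more than $1$;
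>
> **End Algorithm**

Figure 2: A Learning Algorithm for Probabilistic RSGs

*Proof of Theorem 14.* At most $L^2$ features fire on one example. So at most $L^2/\xi$ features are listed, and the algorithm and the predictor run in polynomial time.

All strings of the first sample have the same class $c_0$. Affine subspaces of $\mathbb Q^g$ have VC dimension $g+1$. By the standard bound [2], a first sample of polynomial size ensures $\Pr([w]\ne c_0)\le\gamma$.

A *slot* is a pair $\sigma=(a,i)$ with $1\le i\le|\alpha_a|$. Let $A_\sigma$ be the $i$-th symbol of $\alpha_a$. There are at most $g$ slots. If $w_r=a$, write $w=w_{1..r}\,x\,z$, where $x$ is derived from the first $i-1$ symbols pushed at step $r$. Given $w_{1..r}$, the strings $x$ and $z$ are independent, and the distribution of $x$ depends only on $\sigma$. Let $c_\sigma$ be a most probable class of $x$, and let $1-\gamma_\sigma$ be its probability.

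Given $w_{1..r}$ and $z$, only one class of $x$ can make $[w]=c_0$. Hence, for each $r$,
$$\Pr(w_r=a,\ [x]\ne c_\sigma)=\Pr(w_r=a)\,\gamma_\sigma\le\Pr([w]\ne c_0)\le\gamma .$$
Call $w$ *typical* if $[x]=c_\sigma$ for all $r<L$ and all slots $\sigma$ of $w_r$. An example is atypical with probability at most $gL\gamma=\xi\eta$.

Call the features $(r,a,c_\sigma)$ with $\sigma=(a,i)$ *genuine*. There are at most $gL$ of them. Every proper prefix $x'$ of $x$ satisfies $\#(x')>\#(x)=1-i$, and therefore $[x']\ne[x]$. So on a typical example, at times below $L$, a genuine feature fires exactly when the symbol $A_\sigma$ pushed in slot $\sigma$ at step $r$ is on top. In particular, some genuine feature fires at every time $t<\min\{L,|w|\}$.

Let $f^*$ be a listed genuine feature with slot $\sigma$, let $f$ be listed, and suppose that $\mathcal E(t,f^*,f)$ has probability at least $\eta$. Given this event, the top symbol differs from $A_\sigma$ with probability at most $\xi\eta/\eta=\xi$. The event depends only on $w_{1..t}$, so the conditional next-letter probabilities are within $\xi$ of $p_{A_\sigma}$. A third sample of polynomial size then gives
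$$|\hat p_{t,f^*,f}(a)-p_{A_\sigma}(a)|\le2\xi\qquad\text{for all }a.\tag{7}$$

Suppose that $f^*$ fires at a prefix, and that (7) holds for every listed $f$ firing there. The matrix $(\hat p_{t,f,f'}(a))_{f,f'}$ is symmetric. Its row $f^*$ shows that $\min_f\max_{f'}$ is at most $p_{A_\sigma}(a)+2\xi$. Its column $f^*$ shows that this value is at least $p_{A_\sigma}(a)-2\xi$. So the weights in Figure 2 lie between $p_{A_\sigma}(a)-4\xi$ and $p_{A_\sigma}(a)$, and their sum is at most $1$.

The predictor is therefore accurate within $4\xi$ along the whole example unless one of the following occurs.

- The example is longer than $L$. This has probability at most $\epsilon/4$.
- The example is atypical. This has probability at most $\xi\eta\le\epsilon/8$.
- An unlisted genuine feature fires. A second sample of polynomial size lists every genuine feature of firing probability at least $2\xi$, so this has probability at most $2gL\xi=\epsilon/8$.
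- An event $\mathcal E(t,f^*,f)$ of probability below $\eta$ occurs, with $f^*$ genuine and $f$ listed. There are at most $gL^4/\xi$ such events, so this has probability at most $\epsilon/8$.

Lemma 12 bounds the error by $5\epsilon/8+4Lg\xi<\epsilon$. ∎

## 5 Further Discussions

Under the LWE assumption, distinguishability does not make deterministic pushdown automata learnable. Theorem 6 and Proposition 13 locate the reason: the family $(M'_s)$ is learnable in polynomial time when its shape is given, and is intractable when only its shape is withheld. For RSGs and random examples, Theorem 14 avoids the search for a shape altogether, although its output is a predictor rather than a grammar.

Three questions are not settled here. First, our hard automata are only inverse-polynomially distinguishable. This rules out a polynomial dependence on $1/\mu$, but says nothing about a fixed constant $\mu$. Second, $M_s$ accepts by empty stack and $M'_s$ has a shape, while neither has both properties. We do not know whether distinguishable PDPAs with both are efficiently learnable. Third, the construction needs finely tuned probabilities, and it is open whether a small random perturbation of the probabilities makes every PDPA efficiently learnable.
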